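# Limits of Model-Free Regulation for Multivariable Plants With a Nonsingular Jacobian

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zhang proposed replacing diagonal dominance in multivariable model-free adaptive control (MFAC) by the requirement that the input gain be nonsingular with entries of fixed sign. This note studies what any deterministic controller can achieve with such knowledge. The plant is memoryless and noise-free, the set point is attainable in a known box, and the Jacobian is nonsingular and lies in a known compact convex set. i) Apart from boundary cases, input multiplicity is excluded exactly when no matrix in the set has a null vector with a zero entry. ii) With the same exception, the optimal number of steps to reach error $\varepsilon$ is of order $\log(1/\varepsilon)$, of order $\log^2(1/\varepsilon)$, or between two powers of $1/\varepsilon$. iii) For $m$ inputs and Jacobian entries in a fixed positive interval, it is $\Theta(\log^2(1/\varepsilon))$ if $m=2$ and $\Theta(\varepsilon^{-(m-2)})$ if $m\ge3$. Finally, a three-input example with symmetric initial data shows that the convergence claimed by Zhang fails for every tuning.

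## I. INTRODUCTION

MFAC describes an unknown plant by a pseudo Jacobian matrix (PJM), which relates input and output increments and is estimated online. The multivariable theory of Hou and Jin [2] requires a diagonally dominant input gain. Zhang [1] asks only that this gain be nonsingular with entries of unchanging sign, and claims convergence for all large control weights. Dominance is also dropped in the later work [3]. It is therefore natural to ask how much nonsingularity is worth, to MFAC or to any other controller.

Earlier work gives partial answers. If the Jacobian of a memoryless plant lies in a convex set *all* of whose members are nonsingular, the plant is injective; see [4]. For such polytopes, Blanchini et al. [5] regulate the plant without a model. The assumption of [1] is weaker, since a sign pattern usually admits singular matrices. In that situation Gale and Nikaido [6] proved injectivity for two inputs, while the higher-dimensional criteria in [6], [7] prescribe the signs of principal minors.

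The number of steps has been studied as a root-finding problem. A Lipschitz bound alone forces order $\varepsilon^{-m}$ evaluations [8]. Hollender, Lawrence and Segal-Halevi [9] obtain $O(\log^2(1/\varepsilon))$ in the plane from monotonicity and sign conditions on the boundary. They also prove a lower bound $\Omega(1/\varepsilon)$ when a boundary condition is missing, in a class that allows singular Jacobians. Etessami et al. [10] prove an $\Omega(\log^2N)$ bound for monotone maps of an $N\times N$ grid. None of these results gives the rate for plants with a nonsingular Jacobian.

The contributions of this note are the following.

1) An injectivity criterion is proved for arbitrary convex prior sets, together with a converse. It settles every sign pattern without zero entries.

2) Three regimes of optimal settling time are identified for memoryless plants. For positive gains, the exact order is found in every dimension. The lower bounds hold for all deterministic controllers, even on smooth injective plants.

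3) Nonsingularity is shown to lower the dominance ratio needed for polylogarithmic settling to $m-2$, from the ratio $m-1$ of strict dominance, and no further. A counterexample to Theorem 2 of [1] is also given.

Section II describes the plants and treats injectivity. Section III gives a controller and the settling-time bounds. Section IV contains two examples, and Section V concludes. The longer proofs are in Appendices A and B.

## II. A FAMILY OF MULTIVARIABLE PLANTS AND ITS INPUT MULTIPLICITY

This section determines when two different inputs can give the same output.

Let $m\ge2$ and consider
$$y(i+1)=f(u(i)),\qquad u(i)\in U=[-1,1]^m,\qquad i=1,2,\dots \tag{1}$$
with $y(i)\in\mathbb R^m$. This is a special case of the plant in [1], so lower bounds for (1) also apply to the larger dynamic class. Norms are Euclidean or spectral unless marked otherwise, and $\mathbf 1$ is the all-ones vector.

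The prior knowledge is a compact convex set $\mathcal K$ of $m\times m$ matrices with nonempty interior, for instance one interval for each entry. Put $a=\max_{A\in\mathcal K}\|A\|$.

*Assumption 1:* $f$ is continuously differentiable and $Df(u)\in\mathcal K$ on $U$.

*Assumption 2:* $Df(u)$ is nonsingular on $U$.

Averaging $Df$ along a segment gives
$$f(p+z)-f(p)\in\mathcal Kz:=\{Az:A\in\mathcal K\},\qquad p,\ p+z\in U. \tag{2}$$
The averaged matrix may be singular in spite of Assumption 2. Call $z$ a *sparse null vector* of $A$ if $Az=0$, $z\ne0$, and at least one entry of $z$ is zero.

*Theorem 1:* i) Suppose that no matrix in $\mathcal K$ has a sparse null vector. Then every $f$ satisfying Assumptions 1 and 2 is injective. Moreover,
$$\|f(p)-f(q)\|\ge\min(\sigma_f,\gamma)\,\|p-q\|, \tag{3}$$
where $\sigma_f$ is the least singular value of $Df$ over $U$, and $\gamma>0$ is the minimum of $\|Az\|$ over $A\in\mathcal K$ and unit vectors $z$ with a zero entry.

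ii) If a matrix in the interior of $\mathcal K$ has a sparse null vector, then some polynomial map satisfying Assumptions 1 and 2 takes the same value at two interior points of $U$.

*Proof:* See Appendix A.

The proof of injectivity uses only the convexity of $\mathcal K$, and it works on any box, including $\mathbb R^m$. It therefore also applies to the map $u(i)\mapsto y(i+1)$ of a dynamic plant whose past is held fixed.

*Corollary 1:* Let $S\in\{\pm1\}^{m\times m}$. All $C^1$ maps of $\mathbb R^m$ with a nonsingular Jacobian of sign pattern $S$ are injective if and only if one of the following holds:

- $m=2$;
- $m=3$ and no two columns of $S$ are equal up to sign;
- $m=4$ and $S$ is a Hadamard matrix.

*Proof:* The matrices with pattern $S$ form an open convex set. Delete column $j$ of $S$. Suppose the shortened rows include, up to sign, every vector of $\{\pm1\}^{m-1}$. For $z\ne0$ with $z_j=0$, the nonzero terms in some entry of $Az$ then all have one sign, so $Az\ne0$.

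If instead a sign vector is missing, extend it by $z_j=0$. Every entry of $Az$ then has terms of both signs, and the magnitudes in $A$ can be chosen so that $Az=0$.

Hence sparse null vectors are absent exactly when the first alternative holds for every $j$. This requires $m\ge2^{m-2}$, so $m\le4$. For $m=2,3$ it is the stated condition. For $m=4$ it says that any two rows agree in exactly two places.

Sufficiency now follows from Theorem 1 i). For necessity, apply Theorem 1 ii) to a small ball about $A$, and compose the resulting map with $\tanh$ in each input. ∎

*Remark 1:* Assumption 3 of [1] concerns the PJM rather than $Df$. Suppose $Df$ stays in the interior of $\mathcal K$. Then a nonsingular $\Phi(i)\in\mathcal K$ with $\Delta y(i+1)=\Phi(i)\Delta u(i)$ exists along every input sequence exactly when $f$ is injective.

Necessity is clear. For sufficiency, let $J$ be the averaged Jacobian, and choose an invertible $B$ with $B\Delta u(i)=\Delta y(i+1)$. Then $(1-s)J+sB$ works for all small $s>0$. All plants used for the lower bounds of Section III are of this kind, so they are nonsingular in both senses.

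## III. CONTROLLER DESIGN AND SETTLING-TIME ANALYSIS

This section adds one assumption on the constant set point $y^d$.

*Assumption 3:* $f(u^*)=y^d$ for some $u^*\in U$.

A *controller* is any deterministic rule that selects $u(i)$ from $\mathcal K$, $y^d$, the tolerance $\varepsilon$, and the exact responses to earlier inputs. Let $T(\varepsilon)$ be the least $T$ for which some controller guarantees
$$\min_{1\le i\le T}\|y(i+1)-y^d\|\le\varepsilon$$
on every plant satisfying Assumptions 1–3. A successful input can be held afterwards, so $T(\varepsilon)$ is the optimal worst-case settling time. By shifting the output, we take $y^d=0$.

### A. Controller Design

The controller bisects $U$ using the Brouwer degree, a classical device in fixed-point computation; see [11]. Its speed comes from the adaptive sampling of the cube boundaries.

Let $R$ be a cube of dimension $m$ or $m-1$, with center $c_R$ and half-diagonal $\rho_R$. To *scan* $R$, apply the input $c_R$ and proceed as follows.

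1) If $\|f(c_R)\|\le\varepsilon$, hold this input and end the whole search.

2) Otherwise, if $\|f(c_R)\|>a\rho_R$, declare $R$ a *leaf*.

3) Otherwise, *split* $R$ by halving all its sides, and scan each child.

A split cube has $a\rho_R>\varepsilon$, so every scan ends. On a leaf, the Lipschitz bound gives
$$f(u)^Tf(c_R)>0\qquad\text{for all }u\in R. \tag{4}$$

If all matrices in $\mathcal K$ are nonsingular, the controller just scans $U$. Leaves contain no zero of $f$, so the scan must end in Step 1.

In the other cases, the controller maintains a cube $Q$ containing a zero, starting from $Q=U$. It scans all facets of the $2^m$ children of $Q$. Unless Step 1 occurs, these facets are covered by leaves. By (4), any two plants consistent with the data are joined by a linear homotopy with no zero on the facets. Hence the data determine the degree of $f$ on each child.

Since $\det Df$ has constant sign, the absolute value of this degree is the number of zeros in the child. The controller replaces $Q$ by a child of nonzero degree. Once $a\rho_Q\le\varepsilon$, it holds $c_Q$.

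### B. Settling-Time Analysis

Let $H_j=\{z:z_j=0\}$. Two indices of $\mathcal K$ are needed.

- $\underline d$ is the largest dimension of $H_j\cap\ker A$, over all $j$ and all $A$ in the interior of $\mathcal K$.
- $\overline d$ is the least $d$ such that each $H_j$ contains a subspace of dimension $m-1-d$ on which every $A\in\mathcal K$ is injective.

Then $\underline d\le\overline d\le m-1$. Also, $\overline d=0$ exactly when no matrix in $\mathcal K$ has a sparse null vector.

*Theorem 2:* The following hold as $\varepsilon\to0$, with constants depending on $m$ and $\mathcal K$.

i) If every matrix in $\mathcal K$ is nonsingular, then $T(\varepsilon)=\Theta(\log(1/\varepsilon))$.

ii) If the interior of $\mathcal K$ contains a singular matrix, but no matrix in $\mathcal K$ has a sparse null vector, then $T(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.

iii) If a matrix in the interior of $\mathcal K$ has a sparse null vector, then $\underline d\ge1$ and
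$$c\,\varepsilon^{-\underline d}\le T(\varepsilon)\le C\,\varepsilon^{-\overline d}.$$

The lower bounds remain valid for smooth injective plants with $\sigma_f\ge\varepsilon$.

*Proof:* See Appendix B.

*Remark 2:* Theorem 2 omits only those sets in which the deciding matrices occur solely on the boundary. Otherwise, the condition that excludes input multiplicity is also the condition for polylogarithmic settling.

The plants in [1] have no input constraint. The next result covers that setting too.

*Theorem 3:* Let $\mathcal K$ consist of the matrices with all entries in $[\alpha_1,\alpha_2]$, where $0<\alpha_1<\alpha_2$. Then
$$T(\varepsilon)=\begin{cases}\Theta(\log^2(1/\varepsilon)),&m=2,\\ \Theta(\varepsilon^{-(m-2)}),&m\ge3.\end{cases} \tag{5}$$
The same orders hold if the inputs are unconstrained and $f$ is smooth, injective, and satisfies Assumptions 1 and 2 on all of $\mathbb R^m$, with $u^*$ still in $U$.

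*Proof:* See Appendix B.

*Remark 3:* If $\mathcal K$ is a ball about the zero matrix, then $\underline d=\overline d=m-1$. Thus nonsingularity saves exactly one power of $1/\varepsilon$ over blind grid search. For $m\ge3$, positivity of the gains saves exactly one more, however narrow the interval $[\alpha_1,\alpha_2]$ is.

## IV. EXAMPLES

*Example 1:* Consider interval bounds of the kind used in [2]:
$$b_2\le A_{kk}\le\alpha b_2,\qquad |A_{kl}|\le b_1\quad(k\ne l),$$
where $\alpha>1$ and $b_1,b_2>0$. If a null vector has $s$ nonzero entries, the row indexed by its largest entry in modulus gives $b_2\le(s-1)b_1$.

Conversely, let $b_2<(s-1)b_1$, and choose $0<b<b_1$ with $b_2<(s-1)b<\alpha b_2$. Take all diagonal entries equal to $(s-1)b$, the other entries of the leading $s\times s$ block equal to $-b$, and the rest zero. This interior matrix annihilates the vector with $s$ leading ones and zeros elsewhere.

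Theorems 1 and 2 now give Table I. In its third row, coordinate subspaces of dimension $m-2$ show that $\overline d=1$.

TABLE I. Effect of the Dominance Ratio Under Assumptions 1–3

| $b_2/b_1$ | Input multiplicity | $T(\varepsilon)$ |
|---|---|---|
| greater than $m-1$ | impossible | $\Theta(\log(1/\varepsilon))$ |
| in $(m-2,\,m-1)$ | impossible | $\Theta(\log^2(1/\varepsilon))$ |
| in $(m-3,\,m-2)$ | possible | $\Theta(1/\varepsilon)$ |
| at most $m-3$ | possible | $\Omega(1/\varepsilon)$ |

*Example 2:* Input multiplicity can prevent MFAC from converging at all. Let $p=(1,1,-2)^T$, $q=(1,-1,0)^T$ and $R(s)=2+\tanh s$. On $\mathbb R^3$ define
$$f(u)=\mathbf 1\mathbf 1^Tu+\frac{R(p^Tu)}{20}\big[p\cos(q^Tu)+q\sin(q^Tu)\big],\qquad y^d=-\frac p{10}. \tag{6}$$
Each partial derivative of each entry of the second term has modulus at most $(4+6)/20$. Hence all entries of $Df$ lie in $[1/2,3/2]$. The vectors $\mathbf 1,p,q$ are orthogonal, and $(s,t)\mapsto R(s)(\cos t,\sin t)$ has determinant $RR'>0$, so $Df$ is nonsingular. The set point is attained at $u=\pm\pi q/2$.

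On the plane $H=\{z:z_1=z_2\}$,
$$Df=\mathbf 1\mathbf 1^T+(R'pp^T+Rqq^T)/20,$$
which is positive definite. Along any input sequence in $H$, the averaged Jacobian is therefore a bounded nonsingular PJM block with positive entries; the other blocks can be taken as zero. Thus Assumptions 1–3 of [1] hold. Its Assumption 4 is given only by citation. We read it as attainability of the set point and a known control direction, and both hold here.

Let $\Delta L(i)$ stack the latest $l_y$ output increments and $l_u$ input increments, with blocks $\Delta L_k(i)$. Put $G=\hat\Phi_{l_y+1}(i)$. The scheme of [1] is
$$\hat\Phi(i)=\hat\Phi(i-1)+\eta\,\frac{[\Delta y(i)-\hat\Phi(i-1)\Delta L(i-1)]\Delta L^T(i-1)}{\mu+\|\Delta L(i-1)\|^2},$$
$$\Delta u(i)=(\lambda I+G^TG)^{-1}G^T\Big[\rho_{l_y+1}(y^d-y(i))-\sum_{k\ne l_y+1}\rho_k\hat\Phi_k(i)\Delta L_k(i)\Big].$$

Let $\Pi$ exchange the first two coordinates, so that $f(\Pi u)=\Pi f(u)$. Start at rest at $u=0$, with all blocks of the estimate commuting with $\Pi$. Multiples of the identity qualify, as does the exact Jacobian $Df(0)$.

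Each update adds to each block a matrix $rz^T$ with $r,z\in H$, and such a matrix commutes with $\Pi$. By induction, all inputs and outputs stay in $H$. There, (6) gives
$$\|y(i)-y^d\|\ge\frac{(R+2)\sqrt6}{20}>\frac13\qquad\text{for all }i.$$
This holds for all pseudo orders, all $\lambda,\mu>0$, and all $\eta,\rho_k$, contrary to Theorem 2 of [1]. The example relies on symmetric initial data. Theorems 2 and 3 have no such restriction.

## V. CONCLUSION

For memoryless plants with a nonsingular Jacobian in a convex prior set, sparse null vectors decide both injectivity and polylogarithmic settling, apart from boundary cases. With positive gains, the best error that can be guaranteed within $t$ steps is $\exp(-\Theta(\sqrt t))$ for two inputs and $\Theta(t^{-1/(m-2)})$ for $m\ge3$. The exact exponent when $\underline d<\overline d$ is not determined here, nor is the converse of Theorem 1 for patterns with structural zeros.

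## APPENDIX A

Proof of Theorem 1:

We use the basic properties of the Brouwer degree and the following theorem of Borsuk.

*Lemma 1* ([12, Theorem 4.1]): Let $\Omega\subset\mathbb R^m$ be bounded, open and symmetric about a point $c\in\Omega$. Let $G:\overline\Omega\to\mathbb R^m$ be continuous, with $G(2c-z)=-G(z)$ and no zero on $\partial\Omega$. Then $\deg(G,\Omega,0)$ is odd.

*Part i).* The Jacobian is uniformly continuous and $\sigma_f>0$. Hence $f(p+z)\ne f(p)$ for all sufficiently small $z\ne0$, uniformly in $p$. In particular, every level set is finite.

Suppose a level set has more than one point, and choose two of its points at minimum distance. The box they span contains no other point of that level set. By (2), their difference is a null vector of a matrix in $\mathcal K$, so it has no zero entry.

Translations and invertible diagonal changes of the input preserve the hypotheses. We may thus assume that $f$ is defined on $B=[0,1]^m$ and vanishes there exactly at $0$ and $\mathbf 1$.

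Choose $0<r<1/4$ such that $f(p+z)\ne f(p)$ whenever $p,p+z\in B$ and $0<\|z\|_\infty\le2r$. Let $\tau:B\to[0,1]$ be continuous, equal to $1$ for $\|z\|_\infty\le r$ and to $0$ for $\|z\|_\infty\ge2r$. Define
$$p(z)=\tau(z)(\mathbf 1-z),\qquad g(z)=f(p(z)+z)-f(p(z)),\qquad g^*(z)=-g(\mathbf 1-z).$$
Both $p(z)$ and $p(z)+z$ lie in $B$. We have $g=f$ where $\|z\|_\infty\ge2r$. By the choice of $r$, the only zeros of $g$ are $0$ and $\mathbf 1$. Therefore $\deg(g,\Omega,0)=0$ for
$$\Omega=\{z\in(0,1)^m:\ \|z\|_\infty>r,\ \|\mathbf 1-z\|_\infty>r\}.$$

We claim that for $z\in\partial\Omega$, the segment from $g(z)$ to $g^*(z)$ avoids zero.

- If $\|z\|_\infty=r$, then $g(z)=f(\mathbf 1)-f(\mathbf 1-z)=g^*(z)$, and this vector is nonzero.
- If $z$ has a zero entry, then $\|\mathbf 1-z\|_\infty=1$, so $g^*(z)=f(\mathbf 1)-f(\mathbf 1-z)$. By (2), both $g(z)$ and $g^*(z)$ lie in the convex set $\mathcal Kz$, which omits zero.
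- Every other boundary point is taken to one of these cases by $z\mapsto\mathbf 1-z$, which replaces the segment by its negative.

It follows that $G=(g+g^*)/2$ also has degree zero. But $\Omega$ is symmetric about $\mathbf 1/2\in\Omega$, and $G(\mathbf 1-z)=-G(z)$. This contradicts Lemma 1 and proves injectivity.

Now suppose (3) fails for some $p\ne q$. The matrix
$$E=\frac{(f(p)-f(q))(p-q)^T}{\|p-q\|^2}$$
has norm below $\min(\sigma_f,\gamma)$. So $f(u)-Eu$ has a nonsingular Jacobian in the convex set $\mathcal K-E$, whose members have no sparse null vector. This map takes equal values at $p$ and $q$, contradicting the injectivity just proved.

*Part ii).* The following normal form is also used in Appendix B. Write $E_d=\operatorname{diag}(0_d,I_{m-d})$.

*Lemma 2:* Let $A$ be interior to $\mathcal K$, and let $N$ be invertible with its first $d$ columns in $\ker A$. There are an invertible $M$ and a $\delta>0$ with the following property. If $\|DF-E_d\|\le\delta$, then for any $u^0$ the map
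$$f(u^0+Nx)=MF(x) \tag{7}$$
has its Jacobian in the interior of $\mathcal K$.

*Proof:* Write $AN=[0\ \ B]$. Perturb $B$ to have full column rank, keeping $[0\ \ B]N^{-1}$ interior. Complete $B$ to an invertible $M=[B'\ \ B]$. Then $ME_dN^{-1}$ is interior, and $Df=M(DF)N^{-1}$. ∎

Suppose $H_j\cap\ker A$ contains a subspace of dimension $d\ge1$. Take
$$u^0=-e_j,\qquad N=[V\ \ e_j\ \ W],\qquad x=(v,p,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{m-d-1}. \tag{8}$$
Here $e_j$ is the $j$th unit vector, the columns of $V$ span that subspace, and those of $[V\ W]$ span $H_j$. Then $p=u_j+1\ge0$ on $U$. Scale $V$ so that $(v,p,0)$ is interior to $U$ whenever $\|v\|_\infty\le1$ and $0<p\le1$.

Use (8) with $d=1$ and the cusp map
$$F(v,p,w)=\big(\kappa v(p+\kappa-2\kappa v^2),\ \ p+2\kappa-3\kappa v^2,\ \ w\big).$$
On $U$ we have $DF=E_1+O(\kappa)$ and $\det DF=\kappa(p+\kappa)>0$. For small $\kappa>0$, the plant (7) therefore satisfies Assumptions 1 and 2. It vanishes at both points $x=(\pm1,\kappa,0)$. ∎

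## APPENDIX B

Proof of Theorems 2 and 3:

*1) Upper bounds.* Scan a facet of side $S$ parallel to $H_j$, and put $d=\overline d$. Let $W_j\subset H_j$ be the subspace in the definition of $\overline d$. Let $P$ be the orthogonal projection of $H_j$ onto the $d$-dimensional orthogonal complement of $W_j$. By compactness, there is $\gamma'>0$ with $\|Aw\|\ge\gamma'\|w\|$ for all $A\in\mathcal K$ and $w\in W_j$.

Let $c,c'$ be centers of split cubes of side $s$, and put $z=c-c'$. The splitting rule and (2) give
$$a\sqrt m\,s\ge\|f(c)-f(c')\|\ge\gamma'\|z-Pz\|-a\|Pz\|.$$
Thus $\|z\|\le C(s+\|Pz\|)$.

The projection of the facet is covered by $O((S/s)^d)$ sets of diameter $s$. Distinct centers are at least $s$ apart, so only $O(1)$ of them project into each set. Hence $O((S/s)^d)$ cubes of side $s$ are split.

Splitting requires $s>2\varepsilon/(a\sqrt m)$, and each split creates at most $2^m$ further inputs. Summing over dyadic $s$, the scan takes $O(\log(1/\varepsilon))$ steps if $d=0$, and $O(1+(S/\varepsilon)^d)$ steps if $d\ge1$.

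The controller has $O(\log(1/\varepsilon))$ rounds. Each has a bounded number of scans, and $S$ halves from one round to the next. The total is $O(\log^2(1/\varepsilon))$ if $d=0$, and $O(\varepsilon^{-d})$ if $d\ge1$.

If all matrices in $\mathcal K$ are nonsingular, the same count applies to the scan of $U$, with $W_j$ replaced by $\mathbb R^m$ and $P=0$. It gives $O(\log(1/\varepsilon))$ steps.

In the remaining steps, $\kappa\in(0,1/4]$ is a small fixed constant and $n$ is a positive integer. Constants in $O(\cdot)$ do not depend on $\kappa$ or $n$. Since $M$ and $N$ in (7) are fixed, errors and least singular values of $F$ and $f$ agree up to constant factors.

*2) Lower bound in Theorem 2 iii).* Use (8) with $d=\underline d$. Fix a smooth function $b$ supported in $(-1,1)^d$ with $b(0)=2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $h=\kappa/n$ and $\sigma=\kappa h$.

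Divide $[-1,1]^d$ into $n^d$ equal cubic cells. For each cell center $\theta$, define
$$q=p-h\,b(n(v-\theta)),\qquad F_\theta(v,p,w)=\big(\sigma[v-\theta\chi(q/h)],\ \ q+h,\ \ w\big). \tag{9}$$
Since $hn=\sigma/h=\kappa$, we have $DF_\theta=E_d+O(\kappa)$ everywhere.

The equation $F_\theta(v,p,w)=(Y_1,Y_2,w)$ is solved successively by
$$q=Y_2-h,\qquad v=Y_1/\sigma+\theta\chi(q/h),\qquad p=q+h\,b(n(v-\theta)).$$
So $F_\theta$ is a diffeomorphism whose inverse has Lipschitz constant $O(1/\sigma)$. Its zero $(\theta,h,0)$ lies in $U$. For small $\kappa$, the plant (7) satisfies Assumptions 1–3.

If $p\ge0$ and $v$ is outside the open cell of $\theta$, then
$$F_\theta(v,p,w)=(\sigma v,\ p+h,\ w). \tag{10}$$
This response does not depend on $\theta$, and its norm is at least $h$.

Give a controller the responses (10) for $n^d-1$ steps. Some open cell remains unvisited, and the plant belonging to that cell produces exactly these responses. Taking $n=\lfloor c/\varepsilon\rfloor$ with a small constant $c$ makes all errors exceed $\varepsilon$ and gives $\sigma_f\ge\varepsilon$. Hence $T(\varepsilon)\ge n^d$.

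*3) Lower bound in Theorem 2 ii).* We force one binary search inside each step of another. This idea comes from the discrete construction in [10]. Here it must withstand exact real-valued measurements, with a nonsingular and nearly constant Jacobian.

*The plants.* Apply Lemma 2 to a singular interior matrix, with $d=1$ and $u^0=0$. Scale $N$ so that $Nx\in U$ for $\|x\|_\infty\le1$. Write $x=(t,p,w)$ with $t,p$ scalar. The controller may choose any $x\in\mathbb R^m$. Put
$$L=2^{-n}/8,\qquad \ell=L/(4n),\qquad r_k=\kappa^k\ell,\qquad \sigma=\kappa r_n.$$
Fix three smooth functions:

- $\phi\ge0$ is supported in $[-1,1]$ and satisfies $\sum_{c\in\mathbb Z}\phi(t-c)=1$;
- $\omega$ takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $(-1,1)$;
- $\psi$ is nondecreasing and equals the sign function outside $(-1,1)$.

A plant is specified by $\theta\in[-1/2,1/2]$ and signs $\xi_{k,c}=\pm1$, for $1\le k\le n$ and $c\in\mathbb Z$. Define
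$$\beta_k(t)=\sum_c\xi_{k,c}\,\phi(t/\ell-c),\qquad g_0=p,\qquad g_k=g_{k-1}+r_k\beta_k(t)\,\omega(g_{k-1}/r_{k-1}), \tag{11}$$
$$F(t,p,w)=\Big(\sigma\big[t+2\psi((t-\theta)/L)\,\omega(g_n/r_n)\big],\ \ g_n,\ \ w\Big). \tag{12}$$
At a given $t$, only the indices in $I(t)=\{\lfloor t/\ell\rfloor,\lfloor t/\ell\rfloor+1\}$ matter. The recursion has two properties.

(a) If $|g_k|\ge r_k$, then $g_n=g_k$ and $F=(\sigma t,g_k,w)$, because all later cutoffs vanish.

(b) If $\beta_k(t)$ equals the sign of $g_{k-1}$, taken as $+1$ at zero, then $|g_k|\ge r_k$. Indeed, the two terms of $g_k$ have the same sign, and either the cutoff equals $1$ or $|g_{k-1}|>r_{k-1}/2\ge r_k$.

*Admissibility.* Differentiating (11) gives
$$\nabla g_k=\big[1+\kappa\beta_k\,\omega'(g_{k-1}/r_{k-1})\big]\nabla g_{k-1}+O(\kappa^k)\nabla t.$$
If the bracket differs from $1$, then $|g_{k-1}|>r_{k-1}/2$. In that case $|g_k|>r_{k-1}/2-r_k\ge r_k$, so all later brackets equal $1$. At any point, therefore, at most one bracket differs from $1$. Consequently $\nabla g_n=\nabla p+O(\kappa)$, uniformly in $n$. Since $r_n\le L\le1$, it follows that $DF=E_1+O(\kappa)$ on $\mathbb R^m$.

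For small $\kappa$ we have $\partial g_n/\partial p\ge1/2$, so $(t,g_n,w)$ are global coordinates. In these coordinates, the first entry of $F$ has $t$-derivative at least $\sigma$. Hence $F$ is a diffeomorphism with $\det DF\ge\sigma/2$. Since $DF$ is bounded, its least singular value is at least a constant times $\sigma$.

Along $g_n=0$, the first entry of $F$ changes sign between $t=\theta-L$ and $t=\theta+L$. Also $|g_n-p|\le\sum_{k\ge1}r_k\le\ell$. So the zero of $F$ lies in $U$, and Assumptions 1–3 hold.

Finally,
$$\|F(x)\|\ge\sigma\qquad\text{if }|g_n|>r_n/2\ \text{ or }\ |t-\theta|\ge L. \tag{13}$$
The first case is immediate. If only the second applies, the first entry of $F$ is $\sigma[t+2\operatorname{sgn}(t-\theta)]$, whose modulus exceeds $\sigma$.

*Choosing the plant against a controller.* Maintain a closed interval $\Theta$ of possible values of $\theta$, initially $[-1/2,1/2]$. For each index $c$, maintain a height $h_c$, initially zero, such that exactly the signs $\xi_{k,c}$ with $k\le h_c$ have been fixed.

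Give a new input $x=(t,p,w)$ the *rank* $k=1+\max_{c\in I(t)}h_c$. At both indices of $I(t)$, set all unfixed signs of levels below $k$ to $+1$. This determines $g_{k-1}(x)$. There are two cases.

- If $k\le n$, set both signs of level $k$ to the sign of $g_{k-1}(x)$. Both heights become $k$. By (b) and (a), $F(x)$ is determined and $|g_n(x)|\ge r_n$.
- If $k=n+1$, both heights become $n$, and $g_n(x)$ is determined. If $\operatorname{dist}(t,\Theta)<L$, call the input *critical* and replace $\Theta$ by a longest component of $\Theta\setminus(t-3L,t+3L)$. Whether or not the input is critical, we now have $\operatorname{dist}(t,\Theta)\ge L$. So $F(x)$ is the same for all $\theta\in\Theta$.

As long as $\Theta$ is nonempty, every response is valid for all remaining choices of the parameters. By (13), every response has norm at least $\sigma$.

A critical input reduces $|\Theta|+6L$ by at most a factor of two. After at most $n$ critical inputs, therefore, $|\Theta|\ge2^{-n}-6L>0$. Each critical input is left at distance at least $3L$ from $\Theta$. Hence the $t$-coordinates of any two critical inputs differ by more than $2L$.

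An input of rank $k\ge2$ shares an index with an earlier input of rank at least $k-1$, and their $t$-coordinates differ by at most $2\ell$. Going back $n$ times from a critical input thus yields a group of $n+1$ distinct time steps. Their $t$-coordinates are all within $2n\ell=L/2$ of the critical one. The groups of different critical inputs are therefore disjoint.

Consequently, fewer than $n$ of the first $n^2$ inputs are critical, and $\Theta$ is still nonempty after them. Choose any $\theta\in\Theta$ and complete the signs arbitrarily. This single time-invariant plant keeps $\|F\|\ge\sigma$ for $n^2$ steps.

Now $\sigma=\kappa^{n+1}2^{-n}/(32n)$ decays only exponentially in $n$. Taking $n=\lfloor c\log(1/\varepsilon)\rfloor$ with small $c$ makes all errors exceed $\varepsilon$ and gives $\sigma_f\ge\varepsilon$. Hence $T(\varepsilon)>n^2$.

*4) Lower bound in Theorem 2 i).* Take an interior matrix $A$, regard $g_n$ in (11) as a function of $(t,p)$, and put
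$$f(u)=A\,\big(g_n(0,u_1),u_2,\dots,u_m\big)^T.$$
For small $\kappa$, this plant is injective and satisfies Assumptions 1–3, with $\sigma_f$ bounded below independently of $n$. Under the rule above, the first $n$ inputs have ranks $1,\dots,n$, so $|g_n|\ge r_n$ at each of them. Taking $n=\lfloor c\log(1/\varepsilon)\rfloor$ completes the proof of Theorem 2.

*5) Theorem 3.* Every matrix in $\mathcal K$ is injective on each coordinate axis, so $\overline d\le m-2$. The interior matrix $A=\frac12(\alpha_1+\alpha_2)\mathbf 1\mathbf 1^T$ is singular and gives $\underline d\ge m-2$. Theorem 2 now yields (5).

The upper bounds persist without input constraints, since the same controller can be used. For $m=2$, the plants of Step 3 already have the required properties on all of $\mathbb R^2$.

For $m\ge3$, apply Lemma 2 to $A$ with $d=m-1$ and $u^0=0$. Scale $N$ so that $Nx\in U$ for $\|x\|_\infty\le1$. Take $F_\theta$ from (9) with $v\in\mathbb R^{m-2}$, and put
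$$\tilde F_\theta(v,p,w)=F_\theta\big(v,\ h(1+\tanh p),\ w\big).$$
This map is smooth and injective, with nonsingular Jacobian $E_{m-1}+O(\kappa)$ on all of $\mathbb R^m$. Its zero $(\theta,0,0)$ lies in $U$.

The second argument of $F_\theta$ is now positive for every input. So outside the open cell of $\theta$, the response is independent of $\theta$ and has norm at least $h$. The argument of Step 2 gives $T(\varepsilon)\ge c\,\varepsilon^{-(m-2)}$. ∎
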